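# Optimal separating halfspaces through only d − 1 points of a random sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two datasets in $\mathbb R^d$, $d\ge2$, may be separated by the halfspace that minimises the total distance from the misclassified points to its boundary. For overlapping datasets and a single norm, Plastria and Carrizosa showed that some optimal boundary contains $d$ data points. When each dataset has its own norm or gauge, they obtained only $d-1$. We show that the missing point cannot in general be recovered, even for large random samples.

Let $n$ points be drawn from two classes with smooth, positive, rapidly decreasing densities, and suppose that the population optimum satisfies a nondegeneracy condition. We prove that the probability that no optimal hyperplane contains $d$ data points converges to a limit strictly between $0$ and $1$. The limit is expressed through a Poisson process.

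The condition holds for Gaussian classes with nonproportional covariance matrices, each measured by its own Mahalanobis norm, for almost every pair of means. In that case the same number is the limiting probability that no optimal halfspace can be obtained from the data by radicals.

For any two polyhedral, ellipsoidal or $\ell_p$ gauges, unless one is a multiple of the reflection of the other, we construct Gaussian classes for which the limit is arbitrarily close to $1$.

**Keywords.** separating halfspace, mixed gauges, random data, Poisson process, solvability by radicals.

## 1 Separation with two gauges

Let $d\ge 2$, and let $\gamma_A,\gamma_B$ be fixed gauges on $\mathbb R^d$ with duals $\gamma_A^\circ,\gamma_B^\circ$. Put
$$p_A(u)=\gamma_A^\circ(-u),\qquad p_B(u)=\gamma_B^\circ(u),\qquad \iota_A=1,\qquad \iota_B=-1 .$$
A halfspace is a pair $\sigma=(u,\beta)$ with $u\neq0$, taken up to positive multiples. It assigns the points with $\langle u;x\rangle<\beta$ to class $A$. By the distance formula of [10], the misclassified points of two finite datasets $A,B$ have total distance
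$$f(\sigma)=\sum_{C\in\{A,B\}}\ \sum_{x\in C}\frac{\big(\iota_C(\langle u;x\rangle-\beta)\big)_+}{p_C(u)}$$
to its boundary, where $a_+=\max(a,0)$. A halfspace minimising $f$ is called *optimal*, and one always exists [11]. The criterion is due to Mangasarian [9] for one norm. The use of two gauges, adapted to the shapes of the classes, was proposed by Plastria and Carrizosa, who proved the following.

**Theorem 1** ([11], Theorems 4 and 5) *Let $\operatorname{conv}A\cap\operatorname{conv}B$ have nonempty interior. Then some optimal halfspace has $d-1$ affinely independent data points on its boundary. If $\gamma_A=\gamma_B$ is a norm, $d-1$ may be replaced by $d$.*

The second statement reduces the problem to a finite enumeration; see [2] for algorithms in the Euclidean case. Its proof needs only a common convex denominator, so it applies whenever $p_A/p_B$ is constant. It is stated in [11], without an example, that it fails for mixed distances. The same drop from $d$ to $d-1$ appears for median hyperplanes in [10], and [4] carries the theory over from datasets to distributions. We know of no earlier result on how often the drop occurs.

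One might expect it to be rare in large samples. The hyperplanes through $d-1$ points form a pencil, which the other points cut into intervals of length about $1/n$, and the optimum would have to lie strictly inside one of these. But $f$ has curvature of order $n$, so its slope changes along an interval by about as much as it jumps at the ends.

Theorem 12 shows that, for nondegenerate populations, both outcomes keep a positive limiting probability. Theorems 14 and 15 apply this to ellipsoidal norms, where the failure also rules out every candidate list computed by radicals. Theorem 16 gives examples with a failure probability close to $1$. These results concern exact optimality, and say nothing about the size of the loss incurred by insisting on $d$ points.

The closest probabilistic work is on quantile regression. Koenker and Bassett [7] obtained the density of the estimator by summing over the sets of exactly fitted observations. Portnoy [12] derived a local limit theorem from this formula, and Knight [6] studied the limiting law of the fitted observations. Our formula (8), of Kac–Rice type, is modelled on theirs. Quantile regression is a linear program, however, and its number of exact fits is constant. Here that number is random, and a stationary point need not be optimal. In place of a local limit theorem we use a small random linear transformation of the data.

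## 2 Random datasets

A *population* consists of probabilities $\alpha_A,\alpha_B>0$ with sum $1$, and of everywhere positive densities $\rho_A,\rho_B$ whose square roots are Schwartz functions. Nonsingular Gaussian densities qualify. The *sample* consists of $n$ independent points, each having class $C$ with probability $\alpha_C$ and then density $\rho_C$.

Let $N_n$ be the largest number of sample points on the boundary of an optimal halfspace. Almost surely $N_n\le d$. With probability tending to $1$ both convex hulls contain the unit ball, and then $N_n\ge d-1$ by Theorem 1.

The expected distance $\bar f=\mathbb E f/n$ is continuous on $\{|u|=1\}\times\mathbb R$ and tends to infinity with $|\beta|$, so it has a minimum.

**Definition 2** The population is *nondegenerate* for $\gamma_A,\gamma_B$ if

1. $\bar f$ has a unique minimising halfspace $\sigma^*=(u^*,\beta^*)$;
2. $p_A,p_B$ are $C^\infty$ near $u^*$, and the Hessian of $\bar f$ on the $d$-dimensional manifold of halfspaces is positive definite at $\sigma^*$;
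3. $\nabla(p_A/p_B)(u^*)\ne0$.

By Euler's identity, the last condition says that $\nabla p_A(u^*)$ and $\nabla p_B(u^*)$ are not parallel. These are the directions of the lines along which misclassified points of the two classes reach the boundary ([11], Theorem 1).

Until the end of Section 6 the population is nondegenerate and $n$ is large. The letter $c$ denotes positive constants, not always the same.

Choose affine coordinates in which $\sigma^*=(e_d,0)$. Write nearby halfspaces as $((y,1),\beta)$ and put $\theta=(y,\beta)\in\mathbb R^d$. To a point $x=(x',x_d)$ of class $C$ we attach the *mark* $m=(x',C)$ and the quantities
$$t=\iota_Cx_d,\qquad v=\iota_C\,(x',-1),\qquad L(\theta)=t+\langle v;\theta\rangle,\qquad w_m(\theta)=w_C(\theta)=\frac1{p_C(y,1)} .$$
We write $w_m$ for $w_m(0)$. Then
$$f=w_A(\theta)F_A(\theta)+w_B(\theta)F_B(\theta),\qquad F_C(\theta)=\sum_{j\text{ of class }C}L_j(\theta)_+ .$$
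The functions $\bar F_C=\mathbb EF_C/n$ are smooth.

The pair $(t,m)$ has density $\varphi(t,m)=\alpha_C\rho_C(x',\iota_Ct)$. Both $\varphi$ and $|\partial_t\varphi|$ are bounded by a function $\bar\varphi(m)$ with finite moments of all orders. Let $\Lambda(dm)=\varphi(0,m)\,dm$. The Hessian of $\bar f$ at $0$ is $H=K+S$, where, with all functions evaluated at $0$,
$$K=\sum_Cw_C\nabla^2\bar F_C=\int w_m\,vv^T\,\Lambda(dm),\qquad S=\sum_C\big(\nabla\bar F_C\nabla w_C^T+\nabla w_C\nabla\bar F_C^T+\bar F_C\nabla^2w_C\big). \tag{1}$$
The matrix $K$ is positive definite because $\varphi>0$. We denote by $c_H>0$ the smallest eigenvalue of $H$.

Let $g$ and $r$ be the gradients at $\theta=0$ of $w_A\bar F_A$ and of $\log(w_B/w_A)$. The gradient of $w_B\bar F_B$ is then $-g$. Since $\bar F_A$ has negative derivative in $\beta$, and the $w_C$ do not depend on $\beta$, we have $g_d<0$ and $r_d=0$. Condition 3 and homogeneity give $r\neq0$.

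**Lemma 3** *The matrix $S$ is negative semidefinite on $r^\perp$. There is a vector $\tau=(\tau',\tau_d)$ with $\tau'\ne0$ and $\tau^TS\tau>0$.*

**Proof.** Substituting $w_C=1/p_C$ in (1) gives
$$S=-(gr^T+rg^T)-\sum_C\bar F_C\,w_C^2\,\nabla^2p_C ,$$
where $p_C(y,1)$ is regarded as a convex function of $\theta$. This proves the first claim. It also gives $e_d^TSe_d=0$ and $e_d^TSr=-g_d|r|^2>0$, so $\tau=r+ae_d$ works for large $a$. $\square$

**Lemma 4** *The largest distance from an optimal halfspace to $\sigma^*$ is $O_P(n^{-1/2})$.*

**Proof.** Normalise $|u|=1$. With probability tending to $1$, both classes contain a fixed fraction of the sample and $n^{-1}\sum|x_j|$ is bounded by a constant. All optimal halfspaces then lie in a fixed compact set. On this set each term of $f$ has Lipschitz constant $O(1+|x_j|)$, so $f/n\to\bar f$ uniformly in probability. Hence the optimal halfspaces converge to $\sigma^*$.

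By [14, Corollary 5.53], a consistent empirical minimiser converges at rate $n^{-1/2}$ if the loss has a square integrable Lipschitz constant and the expected loss has a nonsingular Hessian at its minimum. Apply this to a farthest optimal halfspace. $\square$

## 3 Points near the boundary

Fix $M\ge1$ and let $U_n=\{\theta:|\theta|\le M/\sqrt n\}$. The function
$$h(s,a)=(s+a)_+-s_+-a\,1_{s>0}$$
is nonnegative and convex in $a$. For $s\ne0$ it equals $(|a|-|s|)_+$ if $sa<0$, and $0$ otherwise.

Fix $k\in\{0,\dots,d\}$ and $\theta=\xi/\sqrt n$ with $|\xi|\le M$. Leaving out the first $k$ sample points, define
$$Z_n(z)=\sum_{j>k}w_{m_j}\,h\big(nL_j(\theta),\langle v_j;z\rangle\big),\qquad G_n=\frac1{\sqrt n}\sum_{j>k}\nabla\big(w_{m_j}(\cdot)L_j(\cdot)_+\big)(\theta).$$
Thus $Z_n(z)$ accounts for the points that cross the boundary when $\theta$ moves to $\theta+z/n$.

Let $\Pi$ be a Poisson process of pairs $(s,m)$ with intensity $ds\,\Lambda(dm)$, and put
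$$Z(z)=\sum_{(s,m)\in\Pi}w_m\,h(s,\langle v;z\rangle).$$
On $|z|\le R$ only the pairs in $\mathcal N_R=\{|s|\le R|v|\}$ contribute, and this set has finite intensity. So almost surely $Z$ is a finite convex function that vanishes near $0$.

**Lemma 5** *For every $\eta>0$ there is a constant $c$ such that, for all large $n$ and all $R\ge1$, with probability at least $1-c/R$,*
$$|Z_n(z)-\tfrac12z^TKz|\le\eta|z|^2\qquad\text{whenever }R\le|z|\le2M\sqrt n .$$
*The same holds for $Z$ on the whole of $|z|\ge R$.*

**Proof.** The pair $(nL(\theta),m)$ has density $n^{-1}\varphi(s/n-\langle v;\theta\rangle,m)$. We have $\int h(s,a)\,ds=a^2/2$ and $\int h(s,a)^2ds=|a|^3/3$. Using the bound $\bar\varphi$ we obtain, for $|z|=O(\sqrt n)$,
$$\mathbb EZ_n(z)=\tfrac12z^TKz+O(n^{-1/2}|z|^2),\qquad \operatorname{Var}Z_n(z)=O(|z|^3).$$

Convex functions converging on a dense set converge uniformly on compact sets [13, Theorem 10.8]. Hence there are a finite set and an $\eta'>0$ such that any convex function within $\eta'$ of $\frac12z^TKz$ on that set is within $\eta/4$ of it on the unit ball.

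Apply this to $z\mapsto Z_n(R_iz)/R_i^2$, where $R_i=2^iR\le4M\sqrt n$ and $i\ge1$. By Chebyshev's inequality the hypothesis fails with probability $O(1/R_i)$. When it holds, the required estimate follows on $R_i/2\le|z|\le R_i$. Summing over $i$ proves the claim. For $Z$ the mean is exactly $\frac12z^TKz$, so no upper bound on $R_i$ is needed. $\square$

**Lemma 6** *There is a centred Gaussian vector $G$, whose law does not depend on $\xi$, $k$ or $M$, with the following property. If $\kappa$ is bounded and continuous, and $\mathcal A$ is a measurable property of functions on $|z|\le R$, then*
$$\mathbb E\big[\kappa(G_n)1_{Z_n\in\mathcal A}\big]\to\mathbb E\kappa(H\xi+G)\ \mathbb P(Z\in\mathcal A).$$

**Proof.** We have $\mathbb EG_n=(n-k)n^{-1/2}\nabla\bar f(\theta)\to H\xi$. The gradients being summed have bounded third moments, and their covariance tends to its value at $\theta=0$. So $G_n\to H\xi+G$ in law.

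Call a point *near* if $(nL(\theta),m)\in\mathcal N_R$. The near pairs form a binomial process whose intensity converges in $L^1(\mathcal N_R)$ to that of $\Pi$. They therefore converge in total variation to $\Pi\cap\mathcal N_R$.

Replace each near point by a fresh point conditioned not to be near. The resulting sample is independent of the original near points, and $G_n$ has changed by $O_P(n^{-1/2})$. The claim follows. $\square$

## 4 The limiting problem

Take $k$ marks $\mathbf m=(m_1,\dots,m_k)$ with linearly independent vectors $v_i$, and take $\lambda\in[0,1]^k$. The marks represent the points on the boundary and $\lambda$ their multipliers. Put
$$T=\{v_1,\dots,v_k\}^\perp,\qquad \Delta=\det(\langle v_i;v_j\rangle),\qquad D(\mathbf m)=\Delta\,|\det S_T|\prod_{i=1}^kw_{m_i}.$$
Here $S_T$ is the restriction of the form $S$ to $T$, written in an orthonormal basis, and empty determinants equal $1$. Further let
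$$J(z)=\sum_{i=1}^kw_{m_i}\big(\langle v_i;z\rangle_+-\lambda_i\langle v_i;z\rangle\big),\qquad Y(z)=\tfrac12z^TSz+J(z)+Z(z),$$
and define
$$\pi_k=\frac1{k!\,\det H}\int D(\mathbf m)\int_{[0,1]^k}\mathbb P\big(Y\ge0\text{ on }\mathbb R^d\big)\,d\lambda\ \Lambda^k(d\mathbf m). \tag{2}$$

Write $\chi(z)=|z|^2+\operatorname{dist}(z,T)$. If $\lambda\in(0,1)^k$ and $S_T$ is positive definite (which we take to be true when $T=\{0\}$), then
$$\tfrac12z^TSz+J(z)\ge c\,\chi(z)\qquad\text{for small }z. \tag{3}$$
Indeed, write $z=z_1+z_2$ with $z_1\in T$ and $z_2\perp T$. Then $J(z)\ge c|z_2|$ and $\frac12z^TSz\ge c|z_1|^2-O(|z_2||z|)$.

**Lemma 7** *We have $\pi_k=0$ for $k\le d-2$, while $\pi_{d-1}>0$ and $0<\pi_d\le\det K/\det H$.*

**Proof.** Since $J$ vanishes on $T$ and $Z$ vanishes near $0$, the inequality $Y\ge0$ forces $S_T$ to be positive semidefinite. If $\dim T\ge2$, then $T$ meets $r^\perp$ nontrivially, and Lemma 3 gives $\det S_T=0$. So $\pi_k=0$ for $k\le d-2$.

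The upper bound on $\pi_d$ follows from the Cauchy–Binet formula $\int D\,d\Lambda^d=d!\,\det K$.

Next, $S_T$ is positive definite on a set of marks of positive measure, both for $k=d$ and for $k=d-1$. For the latter, take $\tau$ from Lemma 3 and affinely independent points $x_1',\dots,x'_{d-1}$ with $\langle\tau';x_i'\rangle=\tau_d$. Then $T=\mathbb R\tau$, and positivity persists for nearby marks.

Fix such marks and $\lambda\in(0,1)^k$. It remains to show that $\mathbb P(Y\ge0)>0$. By (3), $Y\ge0$ on some nonrandom ball $|z|\le a$. By Lemma 5, the event
$$\{Y\ge0\text{ on }|z|\ge R\}$$
has positive probability for large $R$. So does the event
$$\{Z\ge\|S\|R^2\text{ on }|z|=a\}.$$
Indeed, given that $\mathcal N_a$ contains $\ell$ points of $\Pi$, these are independent and identically distributed. As $\ell\to\infty$, the function $Z/\ell$ then converges in probability, uniformly on $|z|\le a$, to a positive multiple of $z^TKz$.

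Both events are preserved when points are added to $\Pi$. Such events are positively correlated, by the Harris–FKG inequality [8, Theorem 20.4]. On their intersection $Y\ge0$ everywhere, because $Z$ is nondecreasing along rays from $0$. $\square$

For $\delta>0$, let $\mathcal E_\delta$ be the event that
$$Y\ge2\delta(\chi+J+Z)\ \text{ everywhere},\qquad Z=0\ \text{ on }|z|\le2\delta. \tag{4}$$
Let $\pi_k(\delta)$ be given by (2) with $\mathcal E_\delta$ in place of $\{Y\ge0\}$.

**Lemma 8** *For $k\in\{d-1,d\}$ we have $\pi_k(\delta)\uparrow\pi_k$ as $\delta\downarrow0$.*

**Proof.** Fix marks with $D(\mathbf m)>0$. Fix also a realisation of $Z$ that vanishes near $0$ and equals $\frac12z^TKz+o(|z|^2)$ at infinity; by Lemma 5 almost every realisation does. The $\lambda\in[0,1]^k$ for which $Y\ge0$ form a convex set, whose boundary is null. By Fubini's theorem and monotone convergence, it suffices to show that at each interior $\lambda$ of this set (4) holds for some $\delta$.

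At such a point all $\lambda_i$ can be moved slightly in both directions, so $Y(z)\ge c\sum_i|\langle v_i;z\rangle|$. Moreover $S_T$ is positive semidefinite and nonsingular, so $Y>0$ on $T\setminus\{0\}$. Hence $Y/(\chi+J+Z)$ is continuous and positive away from $0$. It is bounded away from zero near $0$ by (3), and near infinity because $H$ is positive definite. $\square$

## 5 Tilted objectives

Almost surely any $d$ of the vectors $v_j$ are linearly independent, and each set $I=I(\theta)=\{i:L_i(\theta)=0\}$ has at most $d$ elements. Let $f^I$ be the sum of the terms of $f$ outside $I$, which is smooth near $\theta$. For $\theta\in U_n$ and $\lambda\in[0,1]^I$ put
$$\Phi(\theta,\lambda)=\nabla f^I(\theta)+\sum_{i\in I}\lambda_iw_{m_i}(\theta)v_i,\qquad Y_n(z)=n\big(f(\theta+z/n)-f(\theta)\big)-\langle\Phi;z\rangle .$$
We consider $Y_n$ only for *admissible* $z$, meaning $\theta+z/n\in U_n$. The objects $T,\chi,J$ are formed from the points in $I$, and $Z_n$ from the others.

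Let
$$\omega_n=n^{-1/2}+\sup\Big\{\Big|\frac{F_C(\theta)}n-\bar F_C(0)\Big|+\Big|\frac an-\nabla\bar F_C(0)\Big|\ :\ C\in\{A,B\},\ \theta\in U_n,\ a\in\partial F_C(\theta)\Big\}.$$

**Lemma 9** *We have $\omega_n=O_P(n^{-1/2})$, also when at most $d$ sample points are replaced by points that remain bounded. When $\omega_n\le1$ we have, uniformly in $\theta$, $\lambda$ and admissible $z$,*
$$\big|Y_n(z)-\tfrac12z^TSz-J(z)-Z_n(z)\big|\le c\,\omega_n\big(|z|^2+J(z)+Z_n(z)\big), \tag{5}$$
$$\|n^{-1}\nabla^2f^I(\theta)-S\|\le c\,\omega_n. \tag{6}$$

**Proof.** At $\theta=0$ the first claim follows from Chebyshev's inequality. The function $F_C$ has Lipschitz constant $\sum|v_j|=O_P(n)$. Its subgradients on $U_n$ differ from one another by at most $\sum_j|v_j|\,1_{|t_j|\le M|v_j|/\sqrt n}$, which has expectation $O(\sqrt n)$. The replaced points contribute $O(1)$. This proves the first claim.

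Let $a_C\in\partial F_C(\theta)$ be the subgradient with multipliers $\lambda_i$, and let $\ell_C(\theta')=F_C(\theta)+\langle a_C;\theta'-\theta\rangle$. Write
$$f=\sum_Cw_C(\cdot)\,\ell_C+\sum_Cw_C(\cdot)\,(F_C-\ell_C).$$
The first sum has value $f(\theta)$ and gradient $\Phi$ at $\theta$. By (1) its Hessian is $n(S+O(\omega_n))$ throughout $U_n$. For $\lambda=0$ it coincides with $f^I$ near $\theta$, which gives (6).

At $\theta+z/n$, the second sum multiplied by $n$ equals $(1+O(n^{-1/2}))(J+Z_n)(z)$. Together with Taylor's formula for the first sum, this gives (5). $\square$

We shall apply this to *pinned* samples. For given $\theta=\xi/\sqrt n$ and marks $\mathbf m$, these are obtained by giving the first $k$ points the marks $m_i$ and the values $t_i=-\langle v_i;\theta\rangle$. Combine (5), the inequality $J\geq 0$, and Lemma 5 with $\eta=c_H/8$. For a pinned sample, with probability at least $1-c/R-o(1)$,
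$$Y_n(z)\ge\tfrac14c_H|z|^2\qquad\text{for all admissible }z\text{ with }|z|\ge R. \tag{7}$$

Now let $0<\varepsilon\le1$, and let $\kappa$ be a continuous probability density supported in the ball of radius $\varepsilon$. Draw $\zeta$ from $\kappa$ independently of the sample, and define the *tilted objective*
$$f_b(\theta)=f(\theta)-\langle b;\theta\rangle,\qquad b=\sqrt n\,\zeta .$$

Call $\theta$ *stationary* if $b=\Phi(\theta,\lambda)$ for some $\lambda\in[0,1]^{I}$. This $\lambda$ is unique, and then $Y_n(z)=n(f_b(\theta+z/n)-f_b(\theta))$. The directional derivative of $f_b$ at any $\theta$ is the convex function
$$z\mapsto\langle\nabla f^I(\theta)-b;z\rangle+\sum_{i\in I}w_{m_i}(\theta)\langle v_i;z\rangle_+ ,$$
so every local minimiser of $f_b$ is stationary.

Call a stationary point $\theta\in U_n$ *$\delta$-stable* if $Y_n\ge\delta\chi$ for all admissible $z$, and no hyperplane $\{L_j=0\}$ with $j\notin I$ comes within distance $\delta/n$ of $\theta$. Such a point is the unique minimiser of $f_b$ on $U_n$.

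**Lemma 10**

*(a) $\pi_{d-1}+\pi_d\ge1$.*

*(b) If $k\in\{d-1,d\}$ and $0<\delta<\min(1,c_H/8)$, then*
$$\liminf_{n\to\infty}\mathbb P\big(f_b\text{ has a }\delta\text{-stable point with }|I|=k\big)\ \ge\ \mathbb P\big(|H^{-1}(\zeta-G)|\le M\big)\,\pi_k(\delta),$$
*where $G$ is independent of $\zeta$.*

**Proof.** Let $\mathcal P$ be a measurable property of $\theta$, $\lambda$ and the sample that does not depend on the numbering of the points. Let $\Xi_k$ count the stationary points in $U_n$ that have $|I|=k$ and satisfy $\mathcal P$.

Fix the sample and $I=\{1,\dots,k\}$. Consider the map $(\theta,\lambda)\mapsto\Phi$, where $\theta$ ranges over the flat $L_1=\dots=L_k=0$ with the other hyperplanes removed. Its derivatives in $\lambda$ are the vectors $w_{m_i}(\theta)v_i$, which span $T^\perp$. Modulo $T^\perp$, its derivative along $z\in T$ is $\nabla^2f^I(\theta)z$. Its Jacobian is therefore
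$$\sqrt\Delta\ \big|\det(\nabla^2f^I(\theta))_T\big|\prod_iw_{m_i}(\theta).$$

Integrate over $b$ by the area formula, and then over $t_1,\dots,t_k$. By the coarea formula, $dt_1\cdots dt_k$ times the volume element of the flat equals $\sqrt\Delta\,d\theta$. Summing over $I$ and substituting $\theta=\xi/\sqrt n$ gives
$$\mathbb E\Xi_k=\frac1{n^k}\binom nk\int_{|\xi|\le M}\int\!\!\int_{[0,1]^k}\Delta\prod_{i=1}^k\Big(w_{m_i}(\theta)\,\varphi(-\langle v_i;\theta\rangle,m_i)\Big)\,Q_n\ d\lambda\,d\mathbf m\,d\xi, \tag{8}$$
where, for the pinned sample,
$$Q_n=\mathbb E\Big[\big|\det(n^{-1}\nabla^2f^I(\theta))_T\big|\ \kappa(\Phi/\sqrt n)\ 1_{\mathcal P}\Big].$$

Since $\|\nabla^2f^I\|\le c\sum_{j>k}(1+|x_j|)$, the determinant in $Q_n$ is uniformly bounded in $L^2$. The integrand of (8) is thus dominated by the integrable function $c\,\Delta\prod\bar\varphi(m_i)$. By (6), and since $\Phi/\sqrt n=G_n+O(n^{-1/2})$, we have for fixed $\xi,\mathbf m,\lambda$
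$$Q_n=|\det S_T|\ \mathbb E[\kappa(G_n)1_{\mathcal P}]+o(1).$$
We also note that
$$\int_{|\xi|\le M}\mathbb E\kappa(H\xi+G)\,d\xi=\frac{\mathbb P(|H^{-1}(\zeta-G)|\le M)}{\det H}. \tag{9}$$

(a) Let $\mathcal P$ say that $\theta$ is interior to $U_n$ and $Y_n\ge0$ for all admissible $z$. Fix $|\xi|<M$, $R$ and $\eta>0$. By (5), outside an event of vanishing probability, $\mathcal P$ implies
$$\tfrac12z^TSz+\eta|z|^2+(1+\eta)(J+Z_n)(z)\ge0\qquad\text{on }|z|\le R .$$
Apply Lemma 6, and then let $\eta\downarrow0$ and $R\uparrow\infty$. This gives
$$\limsup Q_n\le|\det S_T|\ \mathbb E\kappa(H\xi+G)\ \mathbb P(Y\ge0).$$
By (8), (9) and the reverse Fatou lemma, $\limsup\mathbb E\Xi_k\le\pi_k$.

On the other hand, apply (7) with $k=0$ and $\xi=0$. With probability tending to $1$,
$$n\big(f_b(z/n)-f_b(0)\big)\ge\tfrac14c_H|z|^2-|\nabla f(0)-b|\,|z|\qquad\text{on }|z|=M\sqrt n .$$
The variables $|\nabla f(0)-b|/\sqrt n$ are tight. So for large $M$ the right side is positive with probability close to $1$. In that case $f_b$ attains its minimum over $U_n$ in the interior, and $\sum_k\Xi_k\ge1$. Hence $\sum_k\pi_k\ge1$, and Lemma 7 gives (a).

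(b) Let $\mathcal P$ be $\delta$-stability. Then $\Xi_k\le1$, so $\mathbb E\Xi_k$ is the probability to be bounded.

Take $R\ge2$. Suppose that $c\,\omega_n\le\delta$ in (5), that (7) holds, and that (4) holds on $|z|\le R$ with $Z_n$ in place of $Z$. Then $Y_n\ge\delta\chi$ on $|z|\le R$ by (5). The same holds on $|z|\ge R$ by (7), since $\chi\le2|z|^2$ there. The vanishing of $Z_n$ on $|z|\le2\delta$ keeps the other hyperplanes at distance at least $2\delta/n$. So $\mathcal P$ holds, and Lemma 6 gives
$$\liminf Q_n\ge|\det S_T|\Big(\mathbb E\kappa(H\xi+G)\,\mathbb P(\mathcal E_\delta)-c\,\|\kappa\|_\infty/R\Big).$$
Let $R\to\infty$, and conclude by (8), (9) and Fatou's lemma. $\square$

## 6 The number of points on the optimal hyperplane

It remains to remove the tilt. We imitate it by a linear transformation of the data that hardly changes their law.

**Lemma 11** *There are $d\times d$ matrices $E_q$, depending linearly on $q\in\mathbb R^d$, with the following property. For $q=b/n$ and $\omega_n\le1$, the function*
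$$\tilde f(\theta)=\sum_C\frac{F_C(\theta)}{p_C\big((\mathrm{Id}+E_q)(y,1)\big)}$$
*differs from $f_b$ on $U_n$ by a function with Lipschitz constant at most $c\,\varepsilon\sqrt n\,\omega_n$. The constant $c$ does not depend on $\varepsilon$.*

**Proof.** For $u=(u',u_d)$ and $q=(q',q_d)$, first put
$$E_qu=\langle q';u'\rangle e_d+q_du_d\,r .$$
Let $w_C(\theta,q)=1/p_C((\mathrm{Id}+E_q)(y,1))$, and let $\Gamma(q)$ be the gradient of $\sum_C\bar F_C(\theta)w_C(\theta,q)$ at $\theta=0$. Then $\Gamma(0)=0$.

If $q_d=0$, homogeneity gives
$$w_C(\theta,q)=w_C(\theta)(1-\langle q';y\rangle)+O(|y|^2),$$
so $\Gamma(q',0)=-\bar f(0)\,(q',0)$. The last coordinate of $\Gamma(0,q_d)$ is $\sum_C\partial_\beta\bar F_C(0)\,w_C(q_dr)$, whose derivative at $q_d=0$ is $-g_d|r|^2\ne0$. Hence $\Gamma'(0)$ is invertible. After a linear change of the parameter $q$ we may assume that $\Gamma'(0)=-\mathrm{Id}$.

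Almost everywhere on $U_n$, the gradient of $\tilde f-f$ is
$$\sum_C\Big(\big(w_C(\theta,q)-w_C(\theta,0)\big)\nabla F_C+F_C\,\nabla_\theta\big(w_C(\theta,q)-w_C(\theta,0)\big)\Big).$$
By Taylor's formula and the definition of $\omega_n$, this equals
$$n\Gamma'(0)q+O\big(n|q|(\omega_n+|q|+|\theta|)\big)=-b+O(\varepsilon\sqrt n\,\omega_n).\qquad\square$$

**Theorem 12** *For a nondegenerate population,*
$$\mathbb P(N_n=d-1)\to\pi_{d-1},\qquad \mathbb P(N_n=d)\to\pi_d=1-\pi_{d-1},$$
*with $\pi_k$ given by (2). Moreover $0<\pi_{d-1}<1$ and $\pi_{d-1}\ge1-\det K/\det H$.*

**Proof.** Let $q=b/n$, and replace each sample point $x$ by $(\mathrm{Id}+E_q)^{-T}x$. Denote by $\tilde N_n$ the value of $N_n$ for the new sample.

The halfspace $((\mathrm{Id}+E_q)u,\beta)$ has the same residuals $\langle u;x\rangle-\beta$ on the new sample as $(u,\beta)$ has on the old one. This correspondence preserves incidences, and it turns the objective of the new sample into $\tilde f$.

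Since $\sqrt{\rho_C}$ is a Schwartz function, the transformation changes it by $O(|q|)$ in $L^2$. Squared Hellinger distance is subadditive for products, and $|q|\le\varepsilon/\sqrt n$. So the laws of the two samples are within $O(\varepsilon)$ in Hellinger distance, and hence in total variation.

Let $a(M)$ be the upper limit of the probability that some optimal halfspace of the old sample lies outside $\frac12U_n$. By Lemma 4, $a(M)\to0$ as $M\to\infty$. The correspondence moves $\theta$ by $O(n^{-1/2})$, with a constant independent of $M$. So for large $M$, except with probability $a(M)+O(\varepsilon)+o(1)$, every optimal halfspace of the new sample corresponds to a minimiser of $\tilde f$ on $U_n$.

Suppose that this is so. Suppose also that $f_b$ has a $\delta$-stable point $\theta$ with $|I|=k$, and that $\tilde f-f_b$ has Lipschitz constant at most $\delta^2$, where $\delta$ is as in Lemma 10. Any minimiser $\theta+z/n$ of $\tilde f$ on $U_n$ then satisfies
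$$\delta\chi(z)\le Y_n(z)\le\delta^2|z| .$$
If $k=d$, then $\chi(z)\ge|z|$, so $z=0$ and $\tilde N_n=d$. If $k=d-1$, then $|z|\le\delta$, so no point outside $I$ lies on the boundary and $\tilde N_n\le d-1$.

By Lemmas 9 and 11, the upper limit of the probability that the Lipschitz bound fails tends to $0$ with $\varepsilon$, for fixed $M$ and $\delta$. Apply Lemma 10(b), and let successively $n\to\infty$, $\varepsilon\to0$, $M\to\infty$ and $\delta\to0$. With Lemma 8 and the total variation bound we obtain
$$\liminf\mathbb P(N_n=d)\ge\pi_d,\qquad \liminf\mathbb P(N_n\le d-1)\ge\pi_{d-1}.$$
The two events are disjoint, and $\pi_{d-1}+\pi_d\ge1$ by Lemma 10(a). So both limits exist and equal these bounds, whose sum is $1$. Finally $\mathbb P(N_n<d-1)\to0$ by Theorem 1, and the inequalities follow from Lemma 7. $\square$

## 7 Two ellipsoidal norms

We first show that nondegeneracy is the rule. Let $\bar f_a$ be the expected distance after class $A$ has been translated by $a\in\mathbb R^d$.

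**Lemma 13** *For any two gauges and any population, $\bar f_a$ has a unique minimising halfspace for almost every $a$.*

**Proof.** The function $a\mapsto\min\bar f_a$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, its gradient equals
$$\nabla_a\bar f_a(u,\beta)=\alpha_A\,\mathbb P\big(\langle u;X+a\rangle>\beta\big)\,\frac u{p_A(u)},\qquad X\sim\rho_A, \tag{10}$$
for every minimiser $(u,\beta)$. Since $\rho_A>0$, this vector determines the direction of $u$, and then $\beta$. $\square$

In the rest of this section $\gamma_C(x)=(x^T\Sigma_C^{-1}x)^{1/2}$, where $\Sigma_A,\Sigma_B$ are positive definite and not proportional. Thus $p_C(u)=(u^T\Sigma_Cu)^{1/2}$.

**Theorem 14** *For two nonproportional ellipsoidal norms, any population becomes nondegenerate after almost every translation of class $A$. In particular, Theorem 12 applies to Gaussian classes with covariances $\Sigma_A,\Sigma_B$, each measured by its own Mahalanobis norm, for any class probabilities and almost every pair of means.*

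**Proof.** Uniqueness follows from Lemma 13. Cover the halfspaces by finitely many charts $\theta=(y,\beta)$, with $u=(y,1)$ after a rotation.

In such a chart (10) has the form $\nu(\theta)\,(y,1)$, with $\nu>0$ and $\partial_\beta\nu<0$. Its derivative in $\theta$ is therefore invertible, and so is the transposed matrix $\partial_a\nabla_\theta\bar f_a$. Hence
$$\{(\theta,a):\nabla_\theta\bar f_a(\theta)=0\}$$
is a smooth $d$-manifold on which $\theta$ is a local coordinate. By Sard's theorem, almost every $a$ is a regular value of the projection $(\theta,a)\mapsto a$. For such $a$ all critical points of $\bar f_a$ have a nonsingular Hessian, which gives condition 2.

Condition 3 fails only if $u$ is an eigenvector of $\Sigma_B^{-1}\Sigma_A$. This defines a null set of $\theta$, whose image under the projection is a null set of $a$. $\square$

A hyperplane through $d$ sample points is a rational function of the data. One could still hope to supplement these hyperplanes with other candidates given by explicit formulas. The next theorem excludes all formulas in radicals. Galois theory was used in this way for the Fermat–Weber problem by Bajaj [3].

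Let $\mathbb F$ be the field generated by the entries of $\Sigma_A,\Sigma_B$ and the coordinates of the sample.

**Theorem 15** *For two nonproportional ellipsoidal norms, the following holds almost surely. If an optimal halfspace has $f>0$ and fewer than $d$ sample points on its boundary, then the ratios of its coefficients generate an extension of $\mathbb F$ of degree $8$, whose normal closure has the symmetric group $\mathfrak S_8$ as Galois group.*

*Consequently, for a nondegenerate population, the probability that no optimal halfspace is expressible by radicals over $\mathbb F$ tends to $\pi_{d-1}>0$.*

**Proof.** Let $\mathbb F_0$ be the field generated by the entries of $\Sigma_A,\Sigma_B$. It is countable, so almost surely the coordinates of the sample are algebraically independent over it. Let $\sigma$ be as in the statement, with $k<d$ points on its boundary.

We first show that $k=d-1$ and that both classes have misclassified points. In a chart $\theta$ centred at $\sigma$, the halfspaces through the $k$ points form a subspace $T$ of dimension $d-k$. It contains the $\beta$-axis only if $k=0$. On $T$, near $0$, we have $f=f_A+f_B$, where $f_Cp_C$ is affine. Along any direction in $T$ this gives
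$$f_C''p_C+2f_C'p_C'+f_Cp_C''=0,\qquad f_A'+f_B'=0\qquad\text{at }0.$$
In a direction not parallel to the $\beta$-axis we have $p_C''>0$, so $f_A'=0$ would give $f''<0$, contrary to optimality. Such directions exist in $T$, so neither $f_A$ nor $f_B$ vanishes identically, and both classes have misclassified points. If $k=0$, it follows that $f_A'\ne0$ along the $\beta$-axis as well. Thus the linear form $f_A'$ has trivial kernel on $T$, and $k=d-1$.

Let $\mathbb F_1$ be obtained from $\mathbb F_0$ by adjoining the coordinates of these $d-1$ points, one of which we call $x_1$. Parametrise the pencil through them affinely over $\mathbb F_1$ as $(u(s),\beta(s))$, with $\sigma$ corresponding to a real value $s^*$. The ratios of the coefficients of $\sigma$ generate $\mathbb F(s^*)$.

The quadratics $P_C(s)=p_C(u(s))^2$ have no real zeros. They are not proportional. For $d=2$ this is the assumption on $\Sigma_A,\Sigma_B$. For $d>2$, proportionality would impose a nontrivial algebraic relation over $\mathbb F_0$ on the $d-1$ points, since the two forms are nonproportional on a nonempty open set of planes. Hence $P_AP_B$ has four distinct complex zeros.

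Near $s^*$ we have
$$f=\frac{\ell_A}{\sqrt{P_A}}+\frac{\ell_B}{\sqrt{P_B}},\qquad \ell_C(s)=\iota_C\sum_{x\in C\text{ misclassified}}\langle u(s);x-x_1\rangle .$$
Therefore $f'=M_AP_A^{-3/2}+M_BP_B^{-3/2}$, where $M_C=\ell_C'P_C-\frac12\ell_CP_C'$ has degree at most $1$. So $s^*$ is a root of
$$\Theta=M_A^2P_B^3-M_B^2P_A^3 .$$

The linear map $\ell_C\mapsto M_C$ is injective, because $P_C$ is not a square. The four coefficients of $M_A,M_B$ are thus affine forms over $\mathbb F_1$ in the remaining coordinates of the sample, with independent linear parts. They may be regarded as indeterminates, and $\mathbb F$ is purely transcendental over the field they generate with $\mathbb F_1$. Such an extension preserves the Galois group, and enlarging the constants from $\mathbb F_1$ to $\mathbb C$ can only reduce it. It suffices to obtain $\mathfrak S_8$ with complex constants.

Consider the curve $z^2=P_A(s)^3/P_B(s)^3$, mapped into projective $3$-space by $(1:s:z:sz)$. Since $P_AP_B$ is not a square, it is irreducible and lies in no plane. A general plane $M_A(s)+zM_B(s)=0$ meets it transversally. Through $z=-M_A/M_B$, the points of intersection correspond bijectively to the $8$ roots of $\Theta$.

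By the uniform position theorem, the general plane section of an irreducible nonplanar complex space curve has the full symmetric group as monodromy group [1, Chapter III, §1]. This monodromy group is the Galois group [5], which proves the first statement.

The group $\mathfrak S_8$ is not solvable, while a hyperplane through $d$ sample points is defined over $\mathbb F$. Since $\min f>0$ with probability tending to $1$, the second statement follows from Theorem 12. $\square$

## 8 Failure probabilities close to one

**Theorem 16** *Suppose that $p_A,p_B$ are $C^\infty$ near some $u^0\neq0$ at which $\nabla(p_A/p_B)\ne0$. Then for every $\eta>0$ there is a nondegenerate population with two Gaussian classes for which $\pi_{d-1}>1-\eta$.*

**Proof.** Scale $u^0$ so that $p_A(u^0)+p_B(u^0)=1$, and put $\alpha_C=p_C(u^0)$. The two vectors $\nabla\log p_C(u^0)$ are distinct, and each has scalar product $1$ with $u^0$. We may therefore choose linear coordinates in which $u^0=e_d$ and $\nabla\log p_C(u^0)=e_d-\iota_Ce_1$. Then
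$$\alpha_Cw_C(\theta)=1+\iota_Cy_1+O(|y|^2). \tag{11}$$

Let $c_0>0$ be the minimum of $\alpha_C/p_C(u)$ over $|u|=1$ and both classes. Let $X$ be normal with mean $-\mu$ and variance $1$, where $\mu$ is so large that $\psi=\mathbb EX_+<c_0\mu$. Let $\nu_1,\dots,\nu_{d-1}$ be standard normal, independent of each other and of $X$. For small $\varepsilon>0$, give class $C$ the nonsingular Gaussian law of
$$(x',\ \iota_C\varepsilon X),\qquad x'=(X+\varepsilon\nu_1,\ \nu_2,\dots,\nu_{d-1}).$$
We study an arbitrary minimiser of $\bar f$ as $\varepsilon\to0$.

*Position of the minimiser.* For a halfspace $((u',u_d),\beta)$ put $V=\langle u';x'\rangle-\beta$. The signed residuals of the two classes are $\varepsilon u_dX\pm V$. We use the identity
$$(a+V)_++(a-V)_+=2a_++(|V|-|a|)_+ . \tag{12}$$
At $(e_d,0)$ we have $\bar f=2\psi\varepsilon$. A minimiser with $|u|=1$ therefore satisfies
$$c_0\,\mathbb E\big[2(\varepsilon u_dX)_++(|V|-\varepsilon|X|)_+\big]\le2\psi\varepsilon .$$
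The second term gives $\mathbb E|V|=O(\varepsilon)$, and hence $|u'|+|\beta|=O(\varepsilon)$. The first term excludes $u_d$ near $-1$, because $c_0\mu>\psi$. So the minimiser is $\theta=\varepsilon\xi$ with $\xi$ bounded.

Put
$$V_0=\sum_{i=2}^{d-1}\xi_i\nu_i-\xi_d,\qquad \psi_C(\xi)=\mathbb E\big(X+\iota_C(\xi_1X+V_0)\big)_+,\qquad \Psi(\xi)=\mathbb E\big(|\xi_1X+V_0|-|X|\big)_+ .$$
By Jensen's inequality, dropping $\nu_1$ does not increase the expected positive parts. With (11) and (12) this gives
$$2\psi\ \ge\ \bar f(\varepsilon\xi)/\varepsilon\ \ge\ 2\psi+\Psi(\xi)+\varepsilon\,\xi_1\big(\psi_A(\xi)-\psi_B(\xi)\big)-O(\varepsilon^2). \tag{13}$$

Thus $\Psi$ vanishes at every limit point of $\xi$, which forces $V_0=0$ and $|\xi_1|\le1$ there. At such a point $\xi_1(\psi_A-\psi_B)=2\psi\xi_1^2$. Subtracting $2\psi$ in (13) and dividing by $\varepsilon$, we conclude that $\xi\to0$ and $\Psi(\xi)=o(\varepsilon)$.

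The variables $V_0$ and $X$ are independent, and $X$ has positive density at $0$. So for small $\xi$,
$$\Psi(\xi)\ge\mathbb E(|V_0|-2|X|)_+\ge c\,\mathbb E\min(V_0^2,1)\ge c\sum_{i\ge2}\xi_i^2 .$$
Hence $\sum_{i\ge2}\xi_i^2=o(\varepsilon)$.

*The matrices $K$ and $S$.* The affine map $x_d\mapsto x_d+\langle y;x'\rangle-\beta$ moves the minimiser to the origin and acts on the chart as a translation. We may therefore evaluate the sums in (1) directly at $\theta=\varepsilon\xi$.

There the residual of class $C$ is $\varepsilon X_C$, where
$$X_C=(1+\iota_C\xi_1)X+\iota_C(\varepsilon\xi_1\nu_1+V_0).$$
The density of $X_C$ at $0$ tends to $\phi_0$, the density of $X$ at $0$. So
$$K=\frac1\varepsilon\sum_C(\phi_0+o(1))\ \mathbb E[vv^T\mid X_C=0].$$

Given $X_C=0$, the vector $(\nu_i)$ is Gaussian, with mean and covariance tending to the standard ones. The block of $\varepsilon K$ with indices $2,\dots,d$ therefore tends to $2\phi_0\,\mathrm{Id}$. Solving $X_C=0$ for $X$ gives
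$$\mathbb E[(X+\varepsilon\nu_1)^2\mid X_C=0]=O\Big(\varepsilon^2+\sum_{i\ge2}\xi_i^2\Big)=o(\varepsilon),$$
so $K_{11}\to0$. Put $\Omega=\operatorname{diag}(1,\sqrt\varepsilon,\dots,\sqrt\varepsilon)$. Since $K$ is positive semidefinite,
$$\Omega K\Omega\to\operatorname{diag}(0,2\phi_0,\dots,2\phi_0).$$

Next, $\bar F_C=O(\varepsilon)$, the gradient $\nabla\bar F_C$ is bounded, and $\partial_{y_1}\bar F_C\to\iota_C\alpha_C\psi$. By (1) and (11), $S$ is bounded and $S_{11}\to4\psi$. Hence
$$\Omega H\Omega\to\operatorname{diag}(4\psi,2\phi_0,\dots,2\phi_0).$$

*Conclusion.* Fix $\varepsilon$ so small that every minimiser satisfies conditions 2 and 3 of Definition 2, and has $\det K/\det H<\eta$. By compactness and continuity this remains true after any sufficiently small translation of class $A$. By Lemma 13, some such translation makes the minimiser unique. Theorem 12 now gives $\pi_{d-1}>1-\eta$. $\square$

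The duals of polyhedral, ellipsoidal and $\ell_p$ gauges are smooth outside a closed null set. A locally Lipschitz function on $\mathbb R^d\setminus\{0\}$ whose gradient vanishes almost everywhere is constant. For these gauges the hypothesis of Theorem 16 therefore says only that $p_A/p_B$ is not constant, which includes the case of a single asymmetric gauge. So whenever the two denominators are not proportional, enumerating the hyperplanes through $d$ data points misses the optimum with probability arbitrarily close to $1$ on suitable large Gaussian samples.
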